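# Oversmoothing Bounds by the Cauchy–Schwarz Inequality

Claude

*Autonomous unpublished manuscript*

Terrell and Scott showed that, for a density that is smooth on the whole real line, the asymptotically optimal histogram needs at least $(2n)^{1/3}$ bins to cover the support, and the asymptotically optimal frequency polygon at least $(147n/2)^{1/5}$. We derive each bound from the standard formula for the bin width in one displayed line, without solving an extremal problem. The same argument gives explicit bounds over the sample range, whether or not the support is bounded.

KEY WORDS: Histogram; Frequency polygon; Number of bins; Integration by parts.

## 1. INTRODUCTION

The best bin width for a histogram depends on the unknown density, yet Terrell and Scott (1985) found a lower bound on the best number of bins that depends only on the sample size. Their proof, the simplest we have found in the literature, exhibits the smoothest density on an interval and shows that every perturbation of it is rougher. For infinite support they used a second variational problem, solved by a spline with free knots. In this article, we observe that the cube of the number of bins is $2n$ times the larger side of a Cauchy–Schwarz inequality whose smaller side is one. This removes the need for the first problem, and a change of multiplier removes the need for the second.

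The device of integrating by parts against a polynomial and then applying the Cauchy–Schwarz inequality is classical. It underlies the Cramér–Rao bound for a location parameter and the usual error bounds for quadrature. Section 7 describes the closest earlier uses.

## 2. THE OPTIMAL BIN WIDTHS

Take $n$ independent observations from a density $f$ on the real line, and divide the line into bins of width $h$. On each bin the histogram equals the bin count divided by $nh$. The frequency polygon interpolates these heights linearly between the midpoints of the bins. Write $R(g)=\int_{-\infty}^{\infty}g(x)^2\,dx$.

As $h\to0$ and $nh\to\infty$, the integrated mean squared error of the histogram is asymptotic to $1/(nh)+h^2R(f')/12$, under conditions A of Appendix A (Scott 1979; Freedman and Diaconis 1981). The *asymptotically optimal histogram* is the one whose width $h_0$ minimizes this expression:

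$$h_0^3=\frac{6}{nR(f')}.\tag{2.1}$$

For the frequency polygon, under conditions B, the corresponding expression is $2/(3nh)+49h^4R(f'')/2880$ (Scott 1985). The asymptotically optimal width $h_1$ is therefore given by

$$h_1^5=\frac{480}{49\,nR(f'')}.\tag{2.2}$$

As in Terrell and Scott (1985), these formulas specify the widths that the theorems are about. They give no information on the size of $R(f')$ or $R(f'')$.

The formulas make sense under the weaker conditions A₀ and B₀ of Appendix A, which require only that $f$, or respectively $f'$, be locally absolutely continuous. The denominators are positive because no density is affine on the whole line. If a denominator is infinite, we read the width as zero and the number of bins as infinite. All bounds below are then trivial, so in the proofs we take it to be finite.

## 3. LOWER BOUNDS ON THE NUMBER OF BINS

Let $D\le\infty$ be the length of the smallest closed interval $I$ outside which $f$ vanishes. Covering $I$ takes at least $D/h$ bins of width $h$. The two theorems of Terrell and Scott are as follows.

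*Theorem 1.* If $f$ satisfies conditions A, or merely A₀, then $D/h_0\ge(2n)^{1/3}$. Thus the asymptotically optimal histogram requires at least $(2n)^{1/3}$ bins.

*Theorem 2.* If $f$ satisfies conditions B, or merely B₀, then $D/h_1\ge(147n/2)^{1/5}$. Thus the asymptotically optimal frequency polygon requires at least $(147n/2)^{1/5}$ bins.

Both statements are trivial when $D=\infty$. Section 5 gives versions that remain informative in that case.

## 4. DENSITIES WITH BOUNDED SUPPORT

Choose the origin so that $I=[-D/2,D/2]$.

*Proof of Theorem 1.* By continuity $f$ vanishes at both ends of $I$, so $\int_I xf'=-\int_I f=-1$. Since $\int_I x^2=D^3/12$, formula (2.1) and the Cauchy–Schwarz inequality give

$$\Big(\frac{D}{h_0}\Big)^3=2n\int_I x^2\int_I (f')^2\;\ge\;2n\Big(\int_I xf'\Big)^2=2n.\qquad\blacksquare$$

*Proof of Theorem 2.* Let $q(x)=x^2/2-D^2/24$. By continuity $f$ and $f'$ vanish at both ends of $I$, so $\int_I qf''=\int_I q''f=1$. Since $\int_I q^2=D^5(\frac1{320}-\frac1{288}+\frac1{576})=D^5/720$, formula (2.2) and the Cauchy–Schwarz inequality give

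$$\Big(\frac{D}{h_1}\Big)^5=\frac{147n}{2}\int_I q^2\int_I (f'')^2\;\ge\;\frac{147n}{2}\Big(\int_I qf''\Big)^2=\frac{147n}{2}.\qquad\blacksquare$$

Both theorems are now proved in full. The multipliers are easy to find: starting from the constant 1, take the antiderivative with mean zero on $I$, once to get $x$ and again to get $q$.

The smoothest densities emerge as a by-product. Equality holds exactly when $f'$ is a multiple of $x$, or respectively $f''$ is a multiple of $q$, almost everywhere on $I$. Given the boundary values and the total mass, this means

$$f(x)=\frac{3}{2D}\Big(1-\frac{4x^2}{D^2}\Big)\qquad\text{or}\qquad f(x)=\frac{15}{8D}\Big(1-\frac{4x^2}{D^2}\Big)^2,\qquad x\in I.$$

These densities satisfy A₀ and B₀, respectively, so neither constant can be increased.

## 5. DENSITIES WITH UNBOUNDED SUPPORT

In practice the bins are laid over an interval, such as the sample range, that omits a little probability. If the multipliers $x$ and $q$ are tapered to zero outside that interval, the argument of Section 4 yields the following result.

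*Theorem 3.* Suppose that an interval of length $L$, $0<L<\infty$, has probability $1-\varepsilon$ under $f$.

(a) Under A₀, $\;L/h_0\ge(2n)^{1/3}\{1-(2\varepsilon)^{1/2}\}$.

(b) Under B₀, $\;L/h_1\ge(147n/2)^{1/5}\{1-5\varepsilon^{1/3}\}$.

The proof is in Appendix B. For $n\ge2$, apply the theorem to the interval between the extreme observations, and call its length $W$. The omitted probability $\varepsilon$ is the sum of two of the $n+1$ spacings of a uniform sample, so $E\varepsilon=2/(n+1)$. Write $y_+=\max(y,0)$. Under A₀ and B₀, respectively, Jensen's inequality gives

$$E\big\{(2n)^{1/3}-W/h_0\big\}_+\le\frac{2(2n)^{1/3}}{(n+1)^{1/2}}=O(n^{-1/6}),$$

$$E\big\{(147n/2)^{1/5}-W/h_1\big\}_+\le5\Big(\frac{147n}{2}\Big)^{1/5}\Big(\frac{2}{n+1}\Big)^{1/3}=O(n^{-2/15}).$$

Terrell and Scott (1985, Sec. 5) concluded that their bounds hold asymptotically over the sample range. These inequalities make that conclusion quantitative: the expected shortfall, measured in bins, tends to zero uniformly in $f$.

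## 6. A BOUND ON THE BIN WIDTH

The same calculation applies to intervals that omit much more probability. Suppose that $f$ satisfies A₀ and has interquartile range $Q$. Taking $\varepsilon=1/2$ and $s=7/2$ in inequality (B.2) of Appendix B gives $Q^3R(f')\ge50/147$. Hence

$$h_0\le(17.64)^{1/3}\,Q\,n^{-1/3}<2.604\,Q\,n^{-1/3}.$$

To the accuracy they reported, this is the constant 2.60 that Terrell and Scott (1985, Sec. 9) obtained from their extremal spline.

## 7. CONCLUSIONS

The original proof of Theorems 1 and 2 starts from a proposed minimizer of $R(f^{(k)})$, for $k=1,2$. It expands the roughness of a competitor about that minimizer, removes the cross term by integration by parts, evaluates the minimum, and rescales. Section 4 keeps only the integration by parts and one polynomial integral. The two arguments are dual, since our multipliers are proportional on $I$ to the $k$th derivatives of their minimizers. The advantage of a multiplier is that it yields a valid bound without being shown to be optimal.

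This matters most for unbounded support, where crude tapers replace the free knots, matching equations, and Gateaux variations of the original. We have not rederived the exact spline minimizers, or the minimizers for $k\ge3$, because the bounds on numbers of bins do not need them.

The inequalities $D^3R(f')\ge12$ and $D^5R(f'')\ge720$ behind Section 4 are also known in other settings. Müller (1984) solved closely related variational problems for kernels. Cruz-Uribe and Neugebauer (2002) bounded the error of the trapezoidal rule by norms of $f'$, and Talvila and Wiersma (2012) bounded that of corrected trapezoidal rules by norms of $f''$. Our multipliers $x$ and $q$ are, up to sign, the classical error kernels of such rules. Section 4 is thus the standard quadrature argument, applied to a function for which the rule returns zero although the integral is one.

Hindov, Nitzan, Olsen, and Rydhe (2025) proved the sharp bound on $\int|f|$ in terms of $R(f^{(k)})$ for every $k$, for functions of either sign supported on a fixed interval. They too used the Cauchy–Schwarz inequality with Legendre polynomials, of which $x$ and $q$ are rescaled examples, but first had to construct an integral kernel with a suitable sign property. Hindov and Lokharu (2026) shortened that proof by using the existence of a minimizer and a maximum principle. A density needs neither construction.

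We therefore claim no novelty for these two inequalities or for the device. Our contribution is the direct derivation of the bin counts and its extension in Theorem 3, neither of which we have found in the literature on density estimation.

## APPENDIX A

*Conditions A.* The derivative $f'$ exists and is absolutely continuous on the real line, $R(f')>0$, and $R(f'')<\infty$.

*Conditions B.* The derivative $f''$ exists and is absolutely continuous on the real line, $R(f'')>0$, and $R(f''')<\infty$.

These are the hypotheses of Terrell and Scott (1985). They imply, respectively, the following conditions, which are all that our proofs use.

*Condition A₀.* The density $f$ is absolutely continuous on every bounded interval of the real line.

*Condition B₀.* The derivative $f'$ exists everywhere and is absolutely continuous on every bounded interval of the real line.

## APPENDIX B: PROOF OF THEOREM 3

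If $\varepsilon=0$, then $L\ge D$ and Theorems 1 and 2 apply, so let $\varepsilon>0$. The quantities $L^3R(f')$ and $L^5R(f'')$ do not depend on the origin or unit of measurement. We may therefore take the interval to be $J=[-\frac12,\frac12]$.

Let $k=1$ or $2$, and let $\phi$ have compact support, with $\phi^{(k-1)}$ Lipschitz. Integration by parts and the Cauchy–Schwarz inequality give

$$R(\phi)\,R(f^{(k)})\ge\Big(\int\phi f^{(k)}\Big)^2=\Big(\int\phi^{(k)}f\Big)^2.\tag{B.1}$$

(a) For $s>0$, let $\phi$ be the continuous odd function that equals $x$ on $J$, is linear on $[\frac12,\frac{1+s}2]$, and vanishes for $x\ge\frac{1+s}2$. Then $R(\phi)=(1+s)/12$. Also $\phi'=1$ on $J$ and $\phi'\ge-1/s$ off $J$, almost everywhere, so $\int\phi'f\ge1-\varepsilon-\varepsilon/s$. Whenever this last quantity is nonnegative, (B.1) gives

$$\frac{(L/h_0)^3}{2n}=\frac{L^3R(f')}{12}\ge\frac{(1-\varepsilon-\varepsilon/s)^2}{1+s}.\tag{B.2}$$

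Take $s=(2\varepsilon)^{1/2}$. The claim is trivial unless $s<1$. In that case $1-\varepsilon-\varepsilon/s=(1-s)(1+s/2)>0$. Since $(1+s/2)^2\ge1+s$, the right side of (B.2) is at least $(1-s)^2\ge(1-s)^3$. Taking cube roots proves (a).

(b) Put $t=\varepsilon^{1/3}$. The claim is trivial unless $t<1/5$. Let $\phi$ be the even function that equals $x^2/2-1/24$ on $J$, vanishes for $x\ge\frac12+t$, and in between is the cubic

$$\phi(\tfrac12+tu)=\frac{1-3u^2+2u^3}{12}+\frac{t\,u(1-u)^2}{2},\qquad0\le u\le1.$$

Its value and slope are $\frac1{12}$ and $\frac12$ on both sides of $x=\frac12$, and both vanish at $x=\frac12+t$. Hence $\phi'$ is Lipschitz. On the cubic pieces,

$$0\le\phi\le\frac1{12}+\frac t8<\frac19,\qquad\phi''=\frac{u-\frac12+t(3u-2)}{t^2}\ge-\frac1{t^2}.$$

It follows that

$$R(\phi)\le\frac1{720}+\frac{2t}{81}\le\frac{1+18t}{720},\qquad\int\phi''f\ge1-\varepsilon-\frac{\varepsilon}{t^2}\ge1-2t>0.$$

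Now $(1-2t)^2\ge1-5t$ and $1+18t\le(1+5t)^4\le(1-5t)^{-4}$. Thus (B.1) gives

$$\frac{(L/h_1)^5}{147n/2}=\frac{L^5R(f'')}{720}\ge\frac{(1-2t)^2}{1+18t}\ge(1-5t)^5.$$

Taking fifth roots proves (b). $\blacksquare$
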